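# Global optimization of generalized semi-infinite programs with tame data, without closure or Slater assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract** The method of Mitsos and Tsoukalas (J Glob Optim 61:1–17, 2015), in its corrected form, solves nonconvex generalized semi-infinite programs (GSIP) by finitely many nonlinear programs (NLP). It requires that a certain relaxation is exact and that a nearly optimal Slater point exists. Both conditions are removed here for compact host sets and continuous data definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. This class contains the usual factorable functions, smooth or not. All subproblems are assumed to be solved exactly. With compact subproblems only, finitely many steps decide feasibility and enclose the infimum to any tolerance. If the solver also returns the infimum of an NLP with one strict inequality, finitely many steps give the exact infimum and a truly feasible $\varepsilon$-optimal point, which is a global minimizer whenever one exists. No derivatives are used. Definability cannot be replaced by smoothness, since the feasible instances with $C^\infty$ data do not form a Borel set. The subproblems have exponential size, and no claim of efficiency is made.

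**Keywords** GSIP · Global optimization · Finite termination · Slater point · O-minimal structure

## 1 Introduction

A design that must be safe for all values of an uncertain parameter leads to a semi-infinite program (SIP). If the range of the parameter depends on the design, the result is a generalized semi-infinite program (GSIP). Without convexity, even the feasibility of a single point is a global optimization problem. Applications and methods are surveyed in [1].

Many global methods for SIPs descend from the adaptive discretization of Blankenship and Falk [2], which gives convergent lower bounds. Mitsos [3] obtained truly feasible points in finitely many iterations by also restricting the right-hand side of the constraint.

Mitsos and Tsoukalas [4] extended this approach to GSIPs. Their Theorem 1 asserts finite termination with a feasible point and a certificate of approximate optimality. Besides compactness and continuity it has two hypotheses. The *closure condition* requires that making the lower-level inequalities strict leaves the optimal value unchanged. The *Slater condition* requires a nearly optimal, strictly feasible point. Harwood [5] showed that the lower bounds of [4] need not converge as stated, and pointed to the lower-level program of the relaxed problem as the remedy. That program is used by Djelassi, Glass and Mitsos [6], who also admit coupling equations with a unique, continuous solution. Further approaches use disjunctive programming [7] and, for polynomial data, polynomial optimization [8, 9]. The two conditions hold generically [10, 11], but they are hard to verify, and model structure can violate them. For example, if the lower level contains an equation written as two inequalities, the relaxation discards the semi-infinite constraint altogether.

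For special data, degenerate problems are within reach of elimination methods. These include Tarski's procedure for polynomials [12] and an oracle algorithm for restricted Pfaffian functions [13]. They also include Gabrielov's theorem of the complement for analytic functions [14] and its effective quasianalytic version [15]. Such methods work with derivatives of the data and depend on (quasi)analyticity.

This article removes both conditions of [4] for continuous *tame* data, using subproblems that contain only values of the defining functions. As in the proof in [4], subproblems are solved exactly. The closure condition is removed with compact NLPs alone. To produce an exactly feasible point without the Slater condition, the solver must also return the infimum of an NLP with one strict inequality. In that case the optimal value is found exactly as well.

The method has two ingredients.

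- The right-hand sides are perturbed on $n_x+1$ pairs of separated scales. This "staircase" adapts the approximation of definable sets by Gabrielov and Vorobjov [16]. The property needed here is proved directly.
- A single NLP certifies that the scales are separated enough. Enclosing exceptional values in a thin set, approximated by existentially defined sets with nested small parameters, is an idea from Wilkie's theorem of the complement for smooth functions [17]. Thinness of the exceptional right-hand sides also underlies [18]. Here horizontal chords take the place of derivatives.

The contribution is this certificate, the recovery of exact values from it, and the resulting termination theorem.

Section 2 contains the algorithm and its analysis. Section 3 discusses the subproblems, Sect. 4 gives examples, and Sect. 5 concludes. The Appendix shows that exact solves and some restriction on the data are needed.

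## 2 Algorithm

### 2.1 Definitions and assumptions

Consider

$$
f^*=\inf_{x\in X} f(x)\quad\text{s.t.}\quad g^U(x,y)\le 0\quad\forall y\in Y:\ g^L(x,y)\le 0, \tag{GSIP}
$$

where $g^L=(g^L_1,\dots,g^L_{n_g})$. Write $I=[0,1]$, $n=n_x$ and $d=n_x+n_y$.

**Assumption 1** The host sets are $X=\{x\in I^{n}:c^X(x)\le0\}$ and $Y=\{y\in I^{n_y}:c^Y(y)\le0\}\neq\emptyset$. The functions $c^X,c^Y,f,g^U,g^L$ are continuous on the respective cubes, and $0\le f\le1$.

By scaling, distance functions and Tietze's theorem, every GSIP with nonempty compact host sets and continuous data has this form. Equations and bounded integer variables are allowed on both levels. Put

$$
\ell=\max\{c^Y,g^L_1,\dots,g^L_{n_g}\},\qquad
Z=\{x\in I^n:\ [\,g^U(x,y)\le0\ \vee\ \ell(x,y)>0\,]\ \ \forall y\in I^{n_y}\}.
$$

The feasible set of (GSIP) is $F=X\cap Z$, and it need not be closed. A point $x$ lies in $Z$ if and only if

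$$
g^{U,*}(x)=\max\{g^U(x,y):y\in I^{n_y},\ \ell(x,y)\le0\} \tag{LLP}
$$

is nonpositive, with $\max\emptyset=-\infty$.

Let $\tilde g=\min\{g^U,-\max_j g^L_j\}$, let $f^c=\inf\{f(x):x\in X,\ \max_{y\in Y}\tilde g(x,y)\le0\}$, and fix a tolerance $\varepsilon^f>0$. The two conditions of [4], which are *not* assumed here, are:

- **(C)** $f^c=f^*$.
- **(S)** Either $F=\emptyset$, or some $x^S\in X$ satisfies $f(x^S)\le f^*+\varepsilon^f$ and $\max_{y\in Y}\tilde g(x^S,y)<0$.

The algorithm uses a *gauge*, i.e., a continuous nondecreasing function $\varphi:I\to I$ with $0<\varphi(r)\le r/2$ for $r>0$. Its $N$-th iterate is denoted by $\varphi_N$.

**Assumption 2** The data and $\varphi$ are definable, with real parameters, in one o-minimal expansion of the real field. For every definable $b:(0,1]\to(0,\infty)$ there is an $N$ such that $\varphi_N(r)\le b(r)$ for all small $r>0$.

The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal, and each of its definable univariate functions is bounded at $+\infty$ by an iterate of $\exp$ [19, 20]. Apply this to $z\mapsto1/b(1/z)$. It follows that Assumption 2 holds with $\varphi(r)=\exp(-1/r)$, $\varphi(0)=0$, for all data definable in that structure.

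This covers every continuous function composed of arithmetic operations, $\exp$, $\log$, real powers, $\min$, $\max$, and analytic functions restricted to compact boxes. The assumption can thus be checked by inspection, and it holds for the whole test set of [4]. For semialgebraic or globally subanalytic data the growth bound is a power [20], and $\varphi(r)=r^2/2$ suffices.

The following facts on definable sets are used [21, Chaps. 1, 3, 4, 7].

- First-order formulas in definable sets describe definable sets.
- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- Finitely many definable sets admit a compatible cylindrical decomposition into finitely many $C^1$ cells. A given definable function can be made continuous on each cell.
- A nonempty definable set $A$ satisfies $\dim(\operatorname{cl}A\setminus A)<\dim A$.

All subproblems are finite NLPs composed of the data, $\varphi$, arithmetic, $\min$ and $\max$. Real numbers are handled exactly.

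**Assumption 3**
(a) For an NLP with compact feasible set, the solver reports infeasibility or returns the exact optimal value and some global optimizer.
(b) For problem (REC) below, which has one strict inequality, the solver returns the infimum.

Part (b) asks more than [4] does, and its use is always indicated.

Finally, recall the *discretization loop* of [2] for $\min_{x\in A}\max_{y\in B}h(x,y)$, where $A,B$ are nonempty and compact and $h$ is continuous. Start from a nonempty finite set $B^D\subset B$. In each round:

1. Compute $\lambda=\min_{x\in A}\max_{y\in B^D}h(x,y)$ and a minimizer $\bar x$.
2. Compute $\mu=\max_{y\in B}h(\bar x,y)$ and add a maximizer to $B^D$.

The min-max value lies in $[\lambda,\mu]$. For each $\theta>0$, a round with $\mu-\lambda<\theta$ occurs after finitely many steps. Otherwise uniform continuity would keep all added points a fixed distance apart in the compact set $B$.

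### 2.2 Lower bound

A lower bound is a proof that some sublevel set of $f$ contains no feasible point. It is convenient to allow a scalar parameter. For a continuous *family* $c:\mathbb R\times I^n\to\mathbb R$ let

$$
F_c(\xi)=\{x\in Z:c(\xi,x)\le0\}.
$$

A function of $x$ alone is regarded as a family independent of $\xi$. The procedure below determines whether $F_c(\xi)$ is empty for small $\xi>0$.

*Staircase.* For $t=(\varepsilon_1,\delta_1,\dots,\varepsilon_{n+1},\delta_{n+1})\in I^{2n+2}$ define

$$
G(t,x,y)=\max_{1\le i\le n+1}\min\{g^U(x,y)-\varepsilon_i,\ \delta_i-\ell(x,y)\},
$$

$$
S(t)=\{x\in I^n:G(t,x,y)\le0\ \ \forall y\in I^{n_y}\}.
$$

Step $i$ demands $g^U\le\varepsilon_i$ or $\ell\ge\delta_i$. It relaxes the first clause in the definition of $Z$ and restricts the second. For $q=(\xi,t)\in Q=[0,2]\times I^{2n+2}$ put

$$
H(q,x,y)=\max\{c(\xi,x),G(t,x,y)\},\qquad \psi(q)=\min_{x\in I^n}\max_{y\in I^{n_y}}H(q,x,y).
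$$

The function $\psi$ is continuous. Moreover, $\psi(\xi,t)\le0$ if and only if some $x\in S(t)$ satisfies $c(\xi,x)\le0$.

*Scales.* For vectors of any length $M$, which will be clear from the context, let

$$
\Omega_N=\{r\in\mathbb R^M:\ 0<r_1\le\varphi_N(1),\quad 0<r_{i+1}\le\varphi_N(r_i)\ \ (1\le i<M)\}.
$$

These sets decrease with $N$. They are connected, being continuous images of $(0,1]^M$. The *corner* of $\Omega_N$ is the point at which all upper bounds are active. Allowing zero coordinates gives a compact set $\bar\Omega_N$. Since $\varphi_N(0)=0$, a point of $\bar\Omega_N$ lies in $\Omega_N$ exactly when its last coordinate is positive.

*Chords.* For a set $A$ of triples $(w,a,v)$, with scalars $a$ and $v$, and for $\sigma\ge0$, define

$$
D_\sigma(A)=\{(w,v):\ \exists a,v'\ \text{ with }\ (w,a,v)\in A,\ \ (w,a+\sigma,v')\in A,\ \ |v'-v|\le\sigma^2\}.
$$

This set records the heights at which $A$ has an almost horizontal chord of width $\sigma$.

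Write $z=(x,y)$, let $\pi:\mathbb R^d\to I^d$ be the coordinatewise projection, and put $h_d(q,z)=H(q,\pi(z))$. For $s\in I^d$ set

$$
C_d=\{(q,z,h_d(q,z)):q\in Q,\ z\in[-1,2]^d\},\qquad C_{k-1}=D_{s_k}(C_k)\quad(k=d,\dots,1).
$$

The step from $C_k$ to $C_{k-1}$ eliminates $z_k$, so $C_k$ depends only on $s_{k+1},\dots,s_d$. Write $C(s)=C_0\subset Q\times\mathbb R$. The certificate problem is

$$
\max\ s_d\quad\text{s.t.}\quad(\xi,t,v,s)\in\bar\Omega_N,\quad(\xi,t,v)\in C(s). \tag{CERT}
$$

Unfolding the recursion makes this a compact NLP; see Sect. 3.

**Procedure TEST$(c)$**

- Solve (CERT) for $N=1,2,\dots$ until it is infeasible or has optimal value $0$.
- Let $q=(\xi,t)$ be the corner of $\Omega_N$. Run the discretization loop for $\psi(q)$ until $\mu-\lambda<\varphi_N(\delta_{n+1})$.
- **IF** $\lambda>0$ **THEN** return EMPTY, **ELSE** return NONEMPTY.

### 2.3 Upper bound

Without Slater points, the feasible set may be a single point that no approximation hits. Its coordinates must then be computed exactly. For a family $c$ and $\alpha\in I$ consider

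$$
R_N(c,\alpha)=\inf\ \{\xi+r:\ \alpha\le\xi\le2,\quad(r,t,v,s)\in\bar\Omega_N,\quad s_d>0,\quad(\xi,t,v)\in C(s)\}, \tag{REC}
$$

with $\inf\emptyset=+\infty$. With the grid $A_N=2^{-N}\mathbb Z\cap I$, define the finite list of candidates

$$
\Xi_N(c)=A_N\cup\big(\{R_N(c,\alpha):\alpha\in A_N\}\cap I\big).
$$

Lemma 5 shows that, for tame data and large $N$, this list contains each value in $I$ at which $F_c(\xi)$ changes between empty and nonempty. To *scan* $c$ means to run through the elements of $\Xi_1(c),\Xi_2(c),\dots$ in turn.

### 2.4 Main algorithm

Put $c^f(\xi,x)=\max\{c^X(x),f(x)-\xi\}$.

**Algorithm 1**

1. **IF** TEST$(c^X)$ returns EMPTY **THEN** declare (GSIP) infeasible and **TERMINATE**.
2. Scan $c^f$ until a candidate $\beta$ is found for which TEST returns EMPTY on $(\xi,x)\mapsto c^f(\beta-\xi,x)$ and NONEMPTY on $(\xi,x)\mapsto c^f(\beta+\xi,x)$. Set $f^{LBD}=\beta$.
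   **IF** TEST$(c^f(\beta,\cdot))$ returns NONEMPTY **THEN** set $\tau=\beta$, **ELSE** set $\tau=\beta+\varepsilon^f$.
3. Set $e_0=c^f(\tau,\cdot)$. **FOR** $j=1,\dots,n$:
   - Set $c_j(\xi,x)=\max\{e_{j-1}(x),|x_j-\xi|\}$.
   - Scan $c_j$ until TEST$(c_j(\beta_j,\cdot))$ returns NONEMPTY for a candidate $\beta_j$.
   - Set $x_j^*=\beta_j$ and $e_j=c_j(\beta_j,\cdot)$.
4. Solve (LLP) at $x^*$. **IF** $g^{U,*}(x^*)\le0$ and $e_0(x^*)\le0$ **THEN** return $f^{LBD}$ and $x^*$.

The following variant avoids (REC).

**Algorithm 2**

1. Perform Step 1 of Algorithm 1.
2. Set $f^{LBD}=0$ and $\tau=1$. **WHILE** $\tau-f^{LBD}>\varepsilon^f$:
   - Set $\beta=(f^{LBD}+\tau)/2$.
   - **IF** TEST$(c^f(\beta,\cdot))$ returns EMPTY **THEN** set $f^{LBD}=\beta$, **ELSE** set $\tau=\beta$.
3. Run the discretization loop for $\tilde g$ on $\{x\in X:f(x)\le\tau+\varepsilon^f\}\times Y$ until $\mu<0$. Return $f^{LBD}$ and $x^*=\bar x$.

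**Theorem 1** *Let Assumptions 1 and 3(a) hold, and let $\varepsilon^f>0$.*

*(i) Under Assumptions 2 and 3(b), Algorithm 1 terminates after finitely many NLP solves. It either correctly declares infeasibility or returns $f^{LBD}=f^*$ and a feasible point $x^*$ with $f(x^*)\le f^*+\varepsilon^f$. If the infimum is attained, $x^*$ is a global minimizer.*

*(ii) Under Assumption 2, Steps 1 and 2 of Algorithm 2 terminate after finitely many NLP solves. They either correctly declare infeasibility or give $f^{LBD}\le f^*\le f^{LBD}+\varepsilon^f$. If (S) holds, Step 3 also terminates, with a feasible point $x^*$ satisfying $f(x^*)\le f^{LBD}+2\varepsilon^f$.*

*(iii) Without Assumption 2 the algorithms may give no answer, but every declaration of infeasibility is correct. Every returned pair satisfies $x^*\in F$ and $f^{LBD}\le f^*\le f(x^*)\le f^{LBD}+2\varepsilon^f$.*

For tame data, part (ii) gives the conclusion of [4, Theorem 1] without (C), and part (i) gives a stronger conclusion without (C) and (S). By part (iii), the algorithms can safely be run in alternation with that of [6] on arbitrary continuous data. No earlier guarantee is then lost.

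The proof begins with three lemmas on scales, staircases and chords. It then treats the lower and the upper bounding procedure. Throughout, *the tame case* means that Assumption 2 holds and that the family $c$ is definable.

A property of $(r_1,\dots,r_M)$ holds *eventually* if, for every sufficiently small $r_1>0$, it holds eventually in $(r_2,\dots,r_M)$. For $M=0$ this means that it holds. Thus the threshold for each variable may depend on all earlier variables. A finite conjunction of eventual properties is eventual, and an eventual property holds at some point. For each $N$, membership in $\Omega_N$ holds eventually.

**Lemma 1** *Let Assumption 2 hold.*

*(a) If $E\subset\mathbb R^M$ is definable and has empty interior, then eventually $r\notin E$.*

*(b) If $P\subset\mathbb R^M$ is definable and eventually $r\in P$, then $\Omega_N\subset P$ for all large $N$.*

*Proof* Both parts are proved by induction on $M$. For $M=1$, the set $E$ is finite and $\varphi_N(1)\le2^{-N}$, which gives the claims. Let $M\ge2$ and write $r=(r',r_M)$.

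(a) By cell decomposition, the set of $r'$ over which $E$ has an infinite fiber is definable and has empty interior. Eventually $r'$ avoids this set. A finite fiber misses all small $r_M>0$.

(b) The function $a(r')=\sup\{a\in I:\{r'\}\times(0,a)\subset P\}$ is definable and eventually positive. Its discontinuities form a definable set with empty interior. By (a) and induction, there is an $N_0$ such that $a$ is positive and continuous on $\Omega_{N_0}\subset\mathbb R^{M-1}$.

For $\rho\in(0,1]$ let $b(\rho)$ be the minimum of $a$ on the compact set $\{r'\in\Omega_{N_0}:r_{M-1}\ge\rho\}$, with $b(\rho)=1$ if that set is empty. Then $b$ is positive, nondecreasing and definable. By Assumption 2, some iterate $\varphi_k$ is at most $b$ on an interval $(0,\rho_0]$.

Take any $N>\max\{k,N_0\}$ with $2^{-N}<b(\rho_0)$. Then $\varphi_N<b$ on all of $(0,1]$. Every $r\in\Omega_N$ therefore satisfies $0<r_M<b(r_{M-1})\le a(r')$, and so lies in $P$. □

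**Lemma 2** *(a) If $x\in Z$, then eventually $x\in S(t)$.*

*(b) Let Assumption 2 hold. If $K\subset I^n$ is compact, definable and disjoint from $Z$, then eventually $K\cap S(t)=\emptyset$.*

*Proof* (a) For $\varepsilon_i>0$, the function $\ell(x,\cdot)$ is positive on the compact set $\{y:g^U(x,y)\ge\varepsilon_i\}$. Hence step $i$ is satisfied for all small $\delta_i$.

(b) The set

$$
W(\varepsilon,\delta)=\{x\in I^n:\exists y\in I^{n_y}\ \text{with}\ g^U(x,y)>\varepsilon,\ \ell(x,y)<\delta\}
$$

is open in $I^n$, and $S(t)$ is the complement of $\bigcup_{i\le n+1}W(\varepsilon_i,\delta_i)$. We show by induction on $k$ that if $\dim K<k$, then eventually $K\subset\bigcup_{i\le k}W(\varepsilon_i,\delta_i)$. The case $k=n+1$ is the assertion. For empty $K$, and in particular for $k=0$, there is nothing to prove.

The definable function $g^{U,*}$ is finite and positive on $K$. Partition $K$ into finitely many cells on each of which it is continuous. Let $K'\subset K$ be the closure of the union of the sets $\operatorname{cl}A\setminus A$ over these cells $A$. Then $\dim K'<\dim K$. A point of $K\setminus K'$ has a neighborhood in $K$ that lies in a single cell, so $g^{U,*}$ is continuous on $K\setminus K'$.

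By induction, eventually $K'\subset U=\bigcup_{i<k}W(\varepsilon_i,\delta_i)$. Fix such parameters. On the compact set $K\setminus U$, the function $g^{U,*}$ is bounded below by some $m>0$. Therefore $K\setminus U\subset W(\varepsilon_k,\delta_k)$ whenever $\varepsilon_k<m$ and $\delta_k>0$. □

Fix $\xi\in[0,2]$. Lemma 2, with $K=\{x\in I^n:c(\xi,x)\le0\}$ in part (b), gives

$$
F_c(\xi)\ne\emptyset\ \Longrightarrow\ \psi(\xi,t)\le0\ \text{ eventually}, \tag{1}
$$

$$
F_c(\xi)=\emptyset\ \Longrightarrow\ \psi(\xi,t)>0\ \text{ eventually, in the tame case}. \tag{2}
$$

The next lemma shows that the chord sets approach every point of the graph of $\psi$, and that they are nevertheless thin in the limit.

**Lemma 3** *(a) Let $q\in Q$ and $\eta>0$. Eventually in $s$, there is a $v$ with $|v-\psi(q)|\le\eta$ and $(q,v)\in C(s)$.*

*(b) In the tame case there is a compact definable set $\Gamma$ with empty interior such that every $(q,v)\notin\Gamma$ satisfies $(q,v)\notin C(s)$ eventually in $s$.*

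*Proof* (a) Define $h_{k-1}$ from $h_k$ by maximizing over $z_k\in I$ if $k>n$, and by minimizing over $z_k\in I$ if $k\le n$. All $h_k$ are continuous, and $h_0=\psi$. We prove the following by downward induction on $k$.

> For $w\in Q\times[-1,2]^k$ and $\eta>0$, eventually in $(s_{k+1},\dots,s_d)$ there is a $v$ with $|v-h_k(w)|\le\eta$ and $(w,v)\in C_k$.

This is trivial for $k=d$. Assume it for $k$, fix $w\in Q\times[-1,2]^{k-1}$, and put $\chi(a)=h_k(w,a)$. Because of the projection $\pi$, the function $\chi$ is constant on $(-\infty,0]$ and on $[1,\infty)$. Hence $h_{k-1}(w)=\chi(a^*)$ for some $a^*\in I$ that is a global extremum of $\chi$ on $\mathbb R$.

For $0<s_k\le1$, the difference $\chi(a+s_k)-\chi(a)$ is nonnegative at one of the points $a=a^*-s_k$, $a=a^*$ and nonpositive at the other. It therefore vanishes at some $a\in[a^*-s_k,a^*]$. Both $a$ and $a+s_k$ lie in $[-1,2]$. For small $s_k$ we also have $|\chi(a)-\chi(a^*)|\le\eta/2$.

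Apply the induction hypothesis to $(w,a)$ and $(w,a+s_k)$ with tolerance $\min\{\eta,s_k^2\}/2$. Eventually it gives values $v,v'$ with $|v-v'|\le s_k^2$ and $|v-h_{k-1}(w)|\le\eta$. Thus $(w,v)\in C_{k-1}$.

(b) By downward induction we construct compact definable sets $\Gamma_k$ with empty interior such that

$$
\text{for every open }U\supset\Gamma_k,\text{ eventually }C_k\subset U. \tag{3}
$$

Then $\Gamma=\Gamma_0$ has the required property: take for $U$ the complement of the point $(q,v)$. Let $\Gamma_d=C_d$, which is a compact graph. Given $\Gamma_k$, put

$$
\Gamma_{k-1}=\bigcap_{0<\rho\le1}\operatorname{cl}\bigcup_{0<\sigma<\rho}D_\sigma(\Gamma_k).
$$

This set is compact and definable.

To verify (3), let $U\supset\Gamma_{k-1}$ be open. The sets being intersected are compact and nested, so $D_{s_k}(\Gamma_k)\subset U$ for all small $s_k>0$. Fix such an $s_k$, and let $\Gamma_k^\eta$ be the closed $\eta$-neighborhood of $\Gamma_k$. The compact sets $D_{s_k}(\Gamma_k^\eta)$ decrease to $D_{s_k}(\Gamma_k)$ as $\eta\downarrow0$, so one of them lies in $U$. For that $\eta$, eventually $C_k\subset\Gamma_k^\eta$, and then $C_{k-1}\subset U$.

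It remains to show that $\Gamma_{k-1}$ has empty interior. Take a $C^1$ cell decomposition compatible with $\Gamma_k$, with the coordinates ordered as $(w,v,a)$. Let $V$ be an open cell of the $(w,v)$-space. Since $\Gamma_k$ has empty interior, its part over $V$ consists of finitely many, possibly zero, graphs $a=\gamma_i(w,v)$ of $C^1$ functions $\gamma_1<\gamma_2<\cdots$.

Let $B\subset V$ be a closed ball, and let $B'$ be the concentric open ball of half the radius. On $B$ the functions $\gamma_i$ have a common Lipschitz constant $L$, and distinct ones differ by at least some $\kappa>0$. Suppose that $(w,v)\in B'\cap D_\sigma(\Gamma_k)$, with $\sigma^2$ less than the radius of $B'$. The witnesses $a,v'$ then satisfy $a=\gamma_i(w,v)$ and $a+\sigma=\gamma_j(w,v')$ for some $i,j$, with $(w,v')\in B$. Hence

$$
|\gamma_j(w,v)-\gamma_i(w,v)-\sigma|\le L\sigma^2 .
$$

If $i=j$, this gives $\sigma\le L\sigma^2$. If $i\ne j$, it gives $\kappa\le\sigma+L\sigma^2$. Both are false for small $\sigma>0$, so $B'\cap\Gamma_{k-1}=\emptyset$. Thus $\Gamma_{k-1}$ misses every open cell and has empty interior. □

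Two consequences will be used. The first needs no tameness.

**(E)** *Let $(\xi,t)\in Q$, $(r,t)\in\Omega_N$ and $0<\psi(\xi,t)<\varphi_N(\delta_{n+1})$. Then there are $v,s$ with $(r,t,v,s)\in\Omega_N$ and $(\xi,t,v)\in C(s)$.*

To see this, choose $\eta>0$ such that both numbers $\psi(\xi,t)\pm\eta$ lie in $(0,\varphi_N(\delta_{n+1}))$. Then combine Lemma 3(a) with the eventual conditions $s\in\Omega_N$ and $s_1\le\varphi_N(\psi(\xi,t)-\eta)$.

**(N)** *In the tame case, fix $\xi_0\in\mathbb R$ and a sign. There is an $N_0$ such that $(\xi_0\pm r,t,v)\notin C(s)$ for all $(r,t,v,s)\in\Omega_{N_0}$.*

Indeed, Lemma 1(a) shows that eventually $(\xi_0\pm r,t,v)\notin\Gamma$. By Lemma 3(b), the asserted property then holds eventually in $(r,t,v,s)$. It is definable, so Lemma 1(b) applies.

**Lemma 4 (Lower bounding procedure)** *If TEST$(c)$ returns EMPTY, then $F_c(\xi)=\emptyset$ for all small $\xi>0$. In the tame case TEST$(c)$ terminates, and if it returns NONEMPTY, then $F_c(\xi)\neq\emptyset$ for all small $\xi>0$.*

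*Proof* In the tame case, (N) with $\xi_0=0$ and the plus sign shows that the search over $N$ stops. The discretization loop always stops.

Now suppose, with or without tameness, that the search stops at $N$. By (E) with $r=\xi$, no $(\xi,t)\in\Omega_N$ satisfies $0<\psi(\xi,t)<\varphi_N(\delta_{n+1})$. Hence $\Omega_N$ is covered by the two disjoint, relatively closed sets

$$
\{\psi\le0\}\qquad\text{and}\qquad\{\psi\ge\varphi_N(\delta_{n+1})\}.
$$

By connectedness, one of them is all of $\Omega_N$. Note also that for each fixed $\xi\in(0,\varphi_N(1)]$, eventually $(\xi,t)\in\Omega_N$.

If $\lambda>0$, then $\psi>0$ at the corner, and hence throughout $\Omega_N$. By (1), $F_c(\xi)=\emptyset$ for every such $\xi$.

If $\lambda\le0$, then $\psi\le\mu<\varphi_N(\delta_{n+1})$ at the corner, and hence $\psi\le0$ throughout $\Omega_N$. In the tame case, (2) gives $F_c(\xi)\neq\emptyset$ for every such $\xi$. □

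**Lemma 5 (Upper bounding procedure)** *In the tame case let $P_c=\{\xi\in[0,2]:F_c(\xi)\neq\emptyset\}$. If $\xi^*\in I$ lies in the closures of both $P_c$ and $[0,2]\setminus P_c$, then $\xi^*\in\Xi_N(c)$ for all large $N$.*

*Proof* Take $N_0$ from (N) with $\xi_0=\xi^*$ and the minus sign. Let $N\ge N_0$ satisfy $2^{-N}\le\varphi_{N_0}(1)$, and let $\alpha$ be the largest element of $A_N$ not exceeding $\xi^*$. If $\alpha=\xi^*$, we are done. Otherwise we show that $R_N(c,\alpha)=\xi^*$.

Suppose that a feasible point of (REC) has $\xi+r<\xi^*$. Then $r'=\xi^*-\xi$ satisfies $r<r'\le2^{-N}\le\varphi_{N_0}(1)$. Moreover $\varepsilon_1\le\varphi_N(r)\le\varphi_{N_0}(r')$. Thus $(r',t,v,s)\in\Omega_{N_0}$ and $(\xi^*-r',t,v)\in C(s)$, contrary to (N). Hence $R_N(c,\alpha)\ge\xi^*$.

Conversely, let $0<\eta<\xi^*-\alpha$. Choose $\xi^1\in P_c$ and $\xi^2\in[0,2]\setminus P_c$, both within $\eta$ of $\xi^*$. By (1) and (2), there is $(r,t)\in\Omega_N$ with $r\le\eta$ and

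$$
\psi(\xi^1,t)\le0<\psi(\xi^2,t).
$$

By continuity, some $\xi$ between $\xi^1$ and $\xi^2$ satisfies $0<\psi(\xi,t)<\varphi_N(\delta_{n+1})$. By (E), it extends to a feasible point of (REC) with objective value at most $\xi^*+2\eta$. Letting $\eta\downarrow0$ completes the proof. □

*Proof of Theorem 1* Under Assumption 2, every family passed to TEST is definable. By Lemma 4, every call then terminates with a correct answer. In particular Step 1 decides feasibility, so in (i) and (ii) we may assume $F\neq\emptyset$.

(i) The set $P_{c^f}$ contains $(f^*,2]$ and misses $[0,f^*)$. The number $f^*$ therefore occurs in the scan of Step 2: as a grid point if $f^*=0$, and by Lemma 5 otherwise. The two tests accept $\beta$ exactly when $f^*\ge\beta$ and $f^*\le\beta$. So Step 2 ends with $f^{LBD}=f^*$. It sets $\tau=f^*$ if the infimum is attained and $\tau=f^*+\varepsilon^f$ if not. In both cases $\{x\in Z:e_0(x)\le0\}$ is nonempty.

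Suppose that $\{x\in Z:e_{j-1}(x)\le0\}$ is nonempty. Its projection onto the $j$-th coordinate is $P_{c_j}$, a nonempty definable subset of $I$. If it contains a nondegenerate interval, it meets $A_N$ for large $N$. Otherwise it is finite, and Lemma 5 applies to each of its points. In both cases the scan ends, and $\{x\in Z:e_j(x)\le0\}$ is nonempty.

For $j=n$ this nonempty set is contained in $\{x^*\}$. Hence $x^*\in F$ and $f(x^*)\le\tau$, and Step 4 returns $x^*$.

(ii) The bisection maintains $f^{LBD}\le f^*\le\tau$ and is finite. Under (S), the point $x^S$ is admissible in Step 3, so the min-max value in that step is negative. The loop therefore reaches $\mu<0$. Then, for every $y\in Y$, either $g^U(\bar x,y)<0$ or some $g_j^L(\bar x,y)>0$. Thus $\bar x\in F$, and $f(\bar x)\le\tau+\varepsilon^f\le f^{LBD}+2\varepsilon^f$.

(iii) Declarations of infeasibility and lower bounds rest only on $f\ge0$ and on answers EMPTY. By Lemma 4 these are correct for all continuous data. The feasibility and the objective bound of $x^*$ are verified directly in the last step of each algorithm. □

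## 3 Implementation

The condition $(q,v)\in C(s)$ has the following explicit form. Introduce a variable $a_\omega$ for every binary word $\omega$ of length less than $d$. For each word $\omega$ of length $d$, define a point $z^\omega$ by

$$
z^\omega_k=a_{\omega_1\cdots\omega_{k-1}}+\omega_ks_k,\qquad k=1,\dots,d.
$$

For a word $\omega$ of length at most $d$, let $v_\omega=h_d(q,z^{\omega0\cdots0})$, where $\omega$ is padded with zeros to length $d$. The constraints are $z^\omega\in[-1,2]^d$, $v=v_\emptyset$, and

$$
|v_{\omega1}-v_{\omega0}|\le s_k^2\qquad(|\omega|=k-1,\ \ k=1,\dots,d).
$$

Thus (CERT) and (REC) contain $2^d$ copies of the data and $2^d-1$ auxiliary variables. Only the scale constraints change with $N$. The scales quickly fall below floating-point precision, and no bound on the final $N$ is given here.

The staircase itself has only $n+1$ disjunctions and can be used without a certificate. It describes the closure of the feasible set without the genericity or constraint qualifications used in [10, 11].

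**Corollary 1** *Let Assumptions 1 and 2 hold, let $F\ne\emptyset$, and let $t^N$ be the corner of $\Omega_N\subset\mathbb R^{2n+2}$. Then $X\cap S(t^N)\to\operatorname{cl}F$ in the Hausdorff metric. In particular, the optimal values of the ordinary SIPs $\min\{f(x):x\in X\cap S(t^N)\}$ converge to $f^*$.*

*Proof* Let $\eta>0$. Apply Lemma 2(a) to a finite $\eta$-net contained in $F$, and Lemma 2(b) to $K=\{x\in X:\operatorname{dist}(x,F)\ge\eta\}$. By Lemma 1(b), for large $N$ the set $S(t^N)$ contains the net and misses $K$. The Hausdorff distance is then at most $\eta$. The last claim follows from the uniform continuity of $f$. □

## 4 Examples

The following examples are treated analytically.

**Example 1 (Both conditions fail)** Let $X=Y=I$ and

$$
f(x)=x,\qquad g^U(x,y)=|e^y-2|,\qquad g^L(x,y)=(y-x)^2 .
$$

Then $F=\{\ln2\}$. Since $\tilde g\le0$ everywhere, $f^c=0<f^*$, and no lower bound derived from the relaxation in [4] exceeds $0$. Since $\tilde g(x,x)=0$ for every $x$, there is no Slater point. Theorem 1(i) applies, and Algorithm 1 returns $f^{LBD}=x^*=\ln2$.

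**Example 2 (The staircase needs $n+1$ steps)** Let $X=I^n$, $Y=I$ and $g^U(x,y)=y$. With the convention $x_0=1$, put

$$
\ell(x,y)=g^L(x,y)=\min_{0\le k\le n}\max\{|y-x_k|,x_{k+1},\dots,x_n\}.
$$

Every $x$ is infeasible: take the largest $k$ with $x_k>0$ and let $y=x_k$.

Now consider a staircase with only $n$ steps and any $(\varepsilon_1,\delta_1,\dots,\varepsilon_n,\delta_n)\in\Omega_1$. Let $x=(\delta_1,\dots,\delta_n)$. If $\ell(x,y)<\delta_i$, a minimizing index $k$ must satisfy $k\ge i$, because $x_i=\delta_i$. Hence

$$
y<\delta_k+\delta_i\le2\delta_i\le\varepsilon_i .
$$

So $x$ satisfies all $n$ steps, however widely the scales are separated. Lemma 2(b) is therefore false with $n$ steps, even for piecewise linear data.

## 5 Conclusions

For continuous tame data and an exact NLP solver, a GSIP can be solved in finitely many steps without the closure and Slater conditions. Compact subproblems suffice to decide feasibility and to enclose the infimum. Infima of NLPs with one strict inequality also give the exact optimal value and a truly feasible point, which is optimal whenever the infimum is attained.

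It is left open whether Assumption 3(b) can be avoided when there is no Slater point. It would also be useful to have smaller certificates for differentiable data, and bounds on $N$ for specific classes of functions.

## Appendix A: Role of the assumptions

### A.1 Exact solution of the subproblems

Replace every $g^L_j$ by $g^L_j+\eta$, with $\eta>0$. Every $x\in X$ with $\max_{y\in Y}\tilde g(x,y)\le0$ is feasible for the perturbed GSIP, whose infimum is thus at most $f^c$. Consequently, a lower bound that stays valid under all sufficiently small uniform perturbations of the data cannot exceed $f^c$. When (C) fails, exact information is needed to close the gap.

### A.2 Tameness versus smoothness

Smoothness is known to impose little structure on bilevel programs [22]. The following obstruction for GSIPs persists even with an exact solver.

**Proposition 1** *Let $X=Y=I$, $f=0$ and $g^U(x,y)=y$. The set of $g^L\in C^\infty(I^2)$ for which (GSIP) is feasible is not a Borel set.*

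*Proof* A *tree* is a set of finite sequences of natural numbers that is closed under initial segments. In the product topology, the trees with an infinite branch form a complete analytic set, which is therefore not Borel [23, Theorem 27.1].

For every finite sequence $\nu$ choose a nonempty open interval $J_\nu\subset I$. Do this so that the intervals $J_{\nu i}$, $i\in\mathbb N$, are pairwise disjoint and have their closures in $J_\nu$. Choose nonnegative smooth functions as follows:

- $b_\nu$ is positive exactly on $J_\nu$;
- $\zeta$ vanishes exactly on $\{0\}\cup\{1/k:k\ge1\}$;
- $p_k(1/k)=1$, and $p_k(1/j)=0$ for $j\ne k$.

Enumerate the nonempty sequences. Choose weights $\lambda_\nu>0$ so that, for the $i$-th sequence $\nu$, the function $\lambda_\nu b_\nu(x)p_{|\nu|}(y)$ has $C^i$ norm at most $2^{-i}$. For a tree $T$ put

$$
g^L_T(x,y)=\zeta(y)+\sum_{\nu\in T,\ |\nu|\ge1}\lambda_\nu b_\nu(x)p_{|\nu|}(y).
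$$

The series converges in every $C^k$ norm, uniformly in $T$. Hence $T\mapsto g_T^L$ is a continuous map into $C^\infty(I^2)$.

A point $x$ is feasible exactly when $g^L_T(x,1/k)>0$ for all $k\ge1$. This means that, for every $k$, the point $x$ lies in $J_\nu$ for some $\nu\in T$ of length $k$. By disjointness, these sequences form an infinite branch. Conversely, the intervals along an infinite branch have a common point, by compactness. The preimage of the set of feasible instances is thus not Borel, and so neither is that set. □

Suppose that the operations of an algorithm, including the answers of its solver, depend Borel measurably on the data. The instances it declares infeasible after finitely many steps then form a Borel set. By Proposition 1, no such algorithm decides feasibility for all smooth GSIPs, even with $n_x=n_y=1$.

## References

1. Djelassi, H., Mitsos, A., Stein, O.: Recent advances in nonconvex semi-infinite programming: applications and algorithms. EURO J. Comput. Optim. **9**, 100006 (2021)
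2. Blankenship, J.W., Falk, J.E.: Infinitely constrained optimization problems. J. Optim. Theory Appl. **19**(2), 261–281 (1976)
3. Mitsos, A.: Global optimization of semi-infinite programs via restriction of the right-hand side. Optimization **60**(10–11), 1291–1308 (2011)
4. Mitsos, A., Tsoukalas, A.: Global optimization of generalized semi-infinite programs via restriction of the right hand side. J. Glob. Optim. **61**(1), 1–17 (2015)
5. Harwood, S.M.: A note on generalized semi-infinite program bounding methods. arXiv:1912.01075 (2019)
6. Djelassi, H., Glass, M., Mitsos, A.: Discretization-based algorithms for generalized semi-infinite and bilevel programs with coupling equality constraints. J. Glob. Optim. **75**(2), 341–392 (2019)
7. Kirst, P., Stein, O.: Global optimization of generalized semi-infinite programs using disjunctive programming. J. Glob. Optim. **73**, 1–25 (2019)
8. Hu, X., Nie, J.: Polynomial optimization relaxations for generalized semi-infinite programs. arXiv:2303.14308 (2023)
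9. Hu, X., Nie, J., Zhong, S.: A global approach for generalized semi-infinite programs with polyhedral parameter sets. arXiv:2502.01075 (2025)
10. Günzel, H., Jongen, H.Th., Stein, O.: On the closure of the feasible set in generalized semi-infinite programming. Cent. Eur. J. Oper. Res. **15**(3), 271–280 (2007)
11. Guerra-Vázquez, F., Jongen, H.Th., Shikhman, V.: General semi-infinite programming: symmetric Mangasarian–Fromovitz constraint qualification and the closure of the feasible set. SIAM J. Optim. **20**(5), 2487–2503 (2010)
12. Tarski, A.: A Decision Method for Elementary Algebra and Geometry. University of California Press, Berkeley (1951)
13. Gabrielov, A., Vorobjov, N.: Complexity of cylindrical decompositions of sub-Pfaffian sets. J. Pure Appl. Algebra **164**, 179–197 (2001)
14. Gabrielov, A.: Complements of subanalytic sets and existential formulas for analytic functions. Invent. Math. **125**, 1–12 (1996)
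15. Miller, D.J.: Characterizing decidability in a quasianalytic setting. arXiv:1008.2789 (2010)
16. Gabrielov, A., Vorobjov, N.: Approximation of definable sets by compact families, and upper bounds on homotopy and homology. J. Lond. Math. Soc. **80**, 35–54 (2009)
17. Wilkie, A.J.: A theorem of the complement and some new o-minimal structures. Selecta Math. **5**, 397–421 (1999)
18. Bolte, J., Hochart, A., Pauwels, E.: Qualification conditions in semialgebraic programming. SIAM J. Optim. **28**(2), 1867–1891 (2018)
19. van den Dries, L., Miller, C.: On the real exponential field with restricted analytic functions. Israel J. Math. **85**, 19–56 (1994)
20. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
21. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
22. Bolte, J., Le, Q.-T., Pauwels, E., Vaiter, S.: Geometric and computational hardness of bilevel programming. arXiv:2407.12372 (2024)
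23. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
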